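# Maximally Resilient State Estimation in Polynomial Time for a Class of Oversampled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with estimating the state of a known discrete-time LTI system of order $n$ from $T$ output samples, when outliers of arbitrary size may hit any sensor at any instant. The eigenvalues are assumed to lie in a fixed annular sector of half-angle $\theta<\pi$, and $T$ to exceed a constant multiple of $n\log 2n$. For a single sensor, we show that any fixed fraction $\alpha>\theta/\pi$ of valid samples suffices to compute, in deterministic polynomial time, a list containing the true state up to an error proportional to the dense noise. The valid samples thus need only exceed the Nyquist rate on average, and this threshold cannot be lowered. For $\theta<\pi/2$ and a fixed number of sensors, we deduce a polynomial-time estimator which corrects, for each system in the class, as many outliers as any estimator can. The error bounds do not depend on the size of the outliers. Their gain is exponential in $T$, and the degree of the running time depends on the fixed parameters.

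## I. Introduction

We study how many outliers a state estimator can withstand if it has to run in polynomial time. An outlier is a measurement error of arbitrary amplitude. Its position, in time and among the sensors, is chosen by an adversary. Such errors describe intermittent faults and false data injected into a communication network.

Several lines of work bear on this question. When the attacked sensors form a fixed set, the number that can be tolerated is known [3]. Reconstruction is then NP-hard in general, and polynomial when all eigenvalues have geometric multiplicity one [4]. These results rely on sensors that are never corrupted. Attacks that vary in time are treated by convex optimization in [5], and by Kircher, Bako, Blanco and Benallouch [1], [2], whose setting we adopt. They bound the error when a certain resilience index is small, and leave open how the resulting number of outliers compares with the best possible one. Constant fractions of outliers can be handled when their positions are random [6], [7].

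A second line comes from coding theory. For linear recurrences with adversarial errors, the decoder of Kaltofen and Pernet [8] looks for an error-free arithmetic progression of samples. It does not need to know the recurrence, but its worst-case guarantee is of order $T/n$ errors, up to a logarithmic factor. Polynomials and periodic band-limited sequences form Reed–Solomon codes and can be decoded much further [9], [11], including in the presence of small noise [10]. The outputs of a general system do not form such a code.

The contribution of this paper concerns systems whose eigenvalues satisfy $e^{-B}\le|\lambda|\le e^{B}$ and $|\arg\lambda|\le\theta$, with $B$ and $\theta$ fixed, observed over $T\ge\kappa n\log 2n$ instants. The eigenvalues may be repeated or arbitrarily close.

- For one sensor and $\theta<\pi$, all states that explain a fixed fraction $\alpha>\theta/\pi$ of the samples can be listed in polynomial time, up to an error proportional to the dense noise (Theorem 1). The threshold $\theta/\pi$ is sharp.
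- For a fixed number of sensors and $\theta<\pi/2$, a polynomial-time estimator corrects exactly the largest number of outliers that the given system allows (Theorem 2).

For example, an observable single-output system with positive eigenvalues allows $\lfloor (T-n)/2\rfloor$ outliers. The estimator of [1] can be defeated by about $T/n$ of them, however it is weighted.

Several ingredients are borrowed. Interpolation with multiplicities is due to Guruswami and Sudan [11]. The use of unobserved derivatives as interpolation variables comes from recent work on Reed–Solomon codes [12], [13]; we prove the version that we need. Solving the resulting differential equation by power series follows Kopparty [14]. These methods rest on exact polynomial identities. Here the equation holds only approximately, and only near one point. The new steps are to show that its approximate solutions are close to exact solutions of a perturbed equation, and to turn this local information into the state.

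**Outline.** Section II states the problem. Section III constructs and analyzes the estimator. Section IV gives examples that delimit the results, and Section V concludes. Three auxiliary lemmas are proved in the Appendix.

**Notations.** We write $\mathcal T=\{0,\dots,T-1\}$. For an array $E$, $\|E\|$ is the largest modulus of its entries, and $\|E\|_{(r)}$ is the same quantity after the $r$ largest entries have been set to zero. Hence
$$\|E-E'\|_{(2r)}\le\|E\|_{(r)}+\|E'\|_{(r)}.$$
For a function $h$, $\|h\|=\max_{t\in\mathcal T}|h(t)|$. The inputs of algorithms are rational, and polynomial time refers to their total bit length. The true state and the noises may be real. Unless indicated otherwise, constants, including those in $O(\cdot)$, depend only on $\theta$, $B$ and $\alpha$.

## II. The Estimation Problem

We consider the system
$$\Sigma:\quad x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+f_t, \tag{1}$$
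with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. The matrices $A$ and $C$ are known, while the noises $w_t$ and $f_t$ are not. Let $Y=(y_t)_{t\in\mathcal T}$ and $\mathcal Oz=(CA^tz)_{t\in\mathcal T}$. If at most $r$ entries of $(f_t)_{t\in\mathcal T}$ exceed $\varepsilon$ in modulus, then
$$\|Y-\mathcal Ox_0\|_{(r)}\le\varepsilon+\max_{t\in\mathcal T}\Big\|\sum_{k<t}CA^{t-1-k}w_k\Big\|. \tag{2}$$
The right-hand side does not involve the $r$ outliers.

We assume that the eigenvalues of $A$ belong to
$$\Omega(\theta,B)=\{e^{\mu}:\ |\operatorname{Re}\mu|\le B,\ |\operatorname{Im}\mu|\le\theta\},\qquad 0\le\theta<\pi .$$
For a sampled continuous-time plant, $\theta/\pi$ bounds the ratio of the Nyquist rate to the sampling rate. The condition $\theta<\pi/2$ asks for more than four samples per period of the fastest oscillation.

**Definition 1.** An integer $r\ge0$ is *correctable* if $\mathcal Oz$ has more than $2r$ nonzero entries for every $z\neq0$. In that case we set
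$$\Gamma_r=\max_{z\ne0}\frac{\|\mathcal Oz\|}{\|\mathcal Oz\|_{(2r)}}\in[1,\infty).$$

These notions limit every estimator. Given $z$, split the $2r$ largest entries of $\mathcal Oz$ into two groups of at most $r$. Let $Y$ equal $\mathcal Oz$ on the first group, $-\mathcal Oz$ on the second, and zero elsewhere. Then $\|Y\mp\mathcal Oz\|_{(r)}\le\|\mathcal Oz\|_{(2r)}$, so both $z$ and $-z$ explain $Y$. If $r$ is not correctable, no estimator has bounded error against $r$ outliers. If it is, the gain from $\|Y-\mathcal Ox_0\|_{(r)}$ to $\|\mathcal O(\hat x_0-x_0)\|$ is at least $\Gamma_r$.

**Problem.** For every correctable $r$, compute in polynomial time an estimate $\hat x_0$ whose error is bounded by a multiple of $\|Y-\mathcal Ox_0\|_{(r)}$. By (2), the error of the trajectory $\hat x_t=A^t\hat x_0$ is then bounded independently of the amplitude of the outliers.

## III. Resilient Interpolation-Based Estimator

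Until Theorem 2 there is one sensor, $C=c^\top$. Passing to the observable quotient, we may assume that $(A,c^\top)$ is observable. Let $\theta/\pi<\alpha\le1$, and fix constants
$$\theta<\theta_1<\pi\alpha_1<\pi\alpha_0<\pi\alpha .$$
We may take $\alpha$ rational by decreasing it slightly. The horizon $T$ is always assumed larger than a suitable constant.

With the principal logarithm, the noise-free outputs extend to the entire functions
$$V=\{z\mapsto c^\top e^{z\log A}x:\ x\in\mathbb R^n\},$$
which are real on the real axis. An element $h\in V$ is represented by $h(0),\dots,h(n-1)$. Our aim is to approximate all elements of
$$\mathcal F(\delta)=\{h\in V:\ |y_t-h(t)|\le\delta\text{ for at least }\alpha T\text{ instants }t\in\mathcal T\}.$$

The estimator improves a list of candidates step by step. In one step it builds, from the residuals of a candidate, a differential equation of bounded order which the error of that candidate almost satisfies. This confines the error near a family with a bounded number of parameters, and that family can be searched.

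### A. Preliminaries

Lemmas 1–3 are proved in the Appendix.

**Lemma 1 (Extrapolation).** There is $\kappa_0\ge2$ such that, for $h\in V$, $t\in\mathbb Z$ and $z\in\mathbb C$,
$$|h(t+z)|\le\kappa_0^{\,n+|\operatorname{Re}z|}\,e^{\theta_1|\operatorname{Im}z|}\max_{0\le k<n}|h(t+k)|. \tag{3}$$
Moreover, if $q>0$, $|\log q|=O(1)$ and $g(z)=q^{-z}h(z)$, then
$$g(z_1+z)=\sum_{k<n}\psi_k(z)\,g^{(k)}(z_1),\qquad \sum_{k<n}|\psi_k(z)|\le2^{O(n+|z|)}. \tag{4}$$
The $\psi_k(z)$ depend neither on $h$ nor on $z_1$. For rational $q$ and $z$ with $|z|\le 2T$, they can be computed to any given number of bits in polynomial time.

Fix an integer $\Lambda$ with $2^\Lambda\ge\kappa_0^3$.

**Definition 2.** A *frame* is a sequence of consecutive intervals $I_1,\dots,I_K\subset[0,T)$, called *cells*, with integer endpoints and a common length $b\ge n$. A set of integers is *$\alpha'$-dense* in a run of cells if it has at least $\alpha'b$ points in each of them. An *envelope* is a vector $u\in\mathbb Z^K$ with $|u_{i+1}-u_i|\le\Lambda b$. A function *obeys* $u$ if its modulus is at most $2^{u_i}$ at the integers of $I_i$, for every $i$.

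By (3), the maxima of $|h|$ over the integers of two adjacent cells differ by a factor of at most $2^{\Lambda b}$ when $h\in V$.

**Lemma 2 (Choice of a frame).** Fix $K\ge2$ and $0<\alpha''<\alpha'$, and let $T/n$ be large enough. There is an explicit family of $O(1)$ frames with $K$ cells and $b\ge T/O(1)$ such that every $G\subset\mathcal T$ with $|G|\ge\alpha'T$ is $\alpha''$-dense in one of them. Here the constants depend on $K,\alpha',\alpha''$.

The next lemma removes the growth or decay of the output and absorbs small noise.

**Lemma 3 (Flattening).** For every $\epsilon>0$ there is an integer $K$ with the following property. Given a frame with $K$ cells and an envelope $u$, one can compute in polynomial time a run $W$ of cells, of total length $N\ge b/\epsilon$, and a function $\gamma(z)=\gamma_0q^z$ with positive rational $\gamma_0,q$ and $|\log_2q|\le\Lambda+1$, such that:

1. $2^{u_i}\le\gamma(x)\le2^{u_i+\epsilon N}$ for $x\in I_i\subset W$.
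2. If $h\in V$ obeys $u$ and the real numbers $v_t$ satisfy $|v_t|\le2^{\min u-5T}$, there is a real polynomial $e$ such that $\tilde h=h/\gamma+e$ equals $(h(t)+v_t)/\gamma(t)$ at the integers of $W$. On the box $\operatorname{Re}z\in W$, $|\operatorname{Im}z|\le N$, we have $|e(z)|\le2^{-T}$ and
$$|\tilde h(z)|\le e^{\theta_1|\operatorname{Im}z|}. \tag{5}$$

When working inside $W$, we translate it to $[0,N)$.

**Lemma 4 (Dense zeros).** Let $m\ge1$ be an integer and $0\le\sigma<\pi m\alpha_1$. There are $a,\epsilon_0>0$ such that the following holds when $b\le\epsilon_0N$. Let $z_0$ be within distance $1$ of $[N/40,39N/40]$. Let $R$ be entire, with $|R(z)|\le e^{\sigma|\operatorname{Im}z|}$ for $|z-z_0|\le N/50$. If $R$ vanishes to order $m$ on an $\alpha_1$-dense subset of $W$, then $|R(z_0)|\le2^{-aN}$.

*Proof.* Put $\varrho=N/50$. For $2b\le s\le\varrho$, the disc of center $z_0$ and radius $s$ contains a subinterval of $W$ of length $2s-2$. It therefore contains at least $m\alpha_1(2s-4b)$ zeros. The mean of $|\operatorname{Im}z|$ on the circle of radius $\varrho$ is at most $1+2\varrho/\pi$. Jensen's formula gives
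$$\log|R(z_0)|\le\sigma-2\varrho\Big(m\alpha_1-\frac\sigma\pi\Big)+4m\alpha_1b\Big(1+\log\frac{\varrho}{2b}\Big).$$
The negative term dominates when $b/N$ is small. ∎

**Lemma 5 (Separation).** There is an integer $\kappa_1$ such that, if $T\ge\kappa_1n$ and $h\in V$ satisfies $|h(t)|\le\delta$ on a set $G\subset\mathcal T$ with $|G|\ge\alpha_0T$, then $\|h\|\le2^{\kappa_1T}\delta$.

*Proof.* Take $a,\epsilon_0$ from Lemma 4 with $m=1$ and $\sigma=\theta_1$. Choose $\epsilon<\min(\epsilon_0,a/2,1/4)$, take $K$ from Lemma 3, and choose by Lemma 2 a frame in which $G$ is $\alpha_1$-dense. Let $h\ne0$. By (3), the integers $u_i=\lceil\log_2\max_{t\in I_i\cap\mathbb Z}|h(t)|\rceil$ are finite and form an envelope.

Suppose that $\delta\le2^{\min u-5T}$. Apply Lemma 3 with $v_t=-h(t)$ on $G$ and $v_t=0$ elsewhere, so that $\tilde h$ vanishes on $G\cap W$. Let $t$ maximize $|h|$ over the integers of a central cell of $W$. Then $t\notin G$, so $|\tilde h(t)|\ge2^{-1-\epsilon N}$. This contradicts Lemma 4. Hence $2^{\min u}<2^{5T}\delta$, and (3) gives the result. ∎

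Since $V$ is invariant under shifts, Lemma 5 applies to any interval of at least $\kappa_1n$ integers.

### B. One decoding step

Let rational data $\tilde y_0,\dots,\tilde y_{N-1}$ be given on $W$. An entire function $\tilde h$, real on the real axis, is called *admissible* if it satisfies (5) and equals $\tilde y$ on an $\alpha_0$-dense subset of $W$. For a polynomial $Q$ in $X_0,\dots,X_d$ with coefficients depending on $z$, write
$$Q[g](z)=Q\big(z,g(z),g'(z),\dots,g^{(d)}(z)\big).$$

**Lemma 6 (Interpolation).** There are constants $d,L,a,\epsilon_0>0$ such that, if $b\le\epsilon_0N$, one can compute in polynomial time a rational $z_0\in[N/40,39N/40]$ and a polynomial $Q$ of degree at most $L$ in $X_0,\dots,X_d$ with the following properties.

1. Its coefficients are real trigonometric polynomials in $z$. They are $O(1)$ on $|z-z_0|\le1$, and one of them has modulus at least $1/2$ at $z_0$.
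2. Every admissible $\tilde h$ satisfies $|Q[\tilde h](z)|\le2^{-aN}$ for $|z-z_0|\le1$.

*Proof.* Choose a rational $\eta>0$ with $\theta_1+7\eta<(1-\eta)\pi\alpha_1$.

*Choice of monomials.* Give $X_j$ the weight $j+1$ and put $s=d+1$. Monomials of weight at most $s$ correspond to partitions of the integers $0,\dots,s$, the degree being the number of parts. Let $P(s)$ be their number.

By the Hardy–Ramanujan formula [15], $P(s)$ has exact order $s^{-1/2}\exp(\pi\sqrt{2s/3})$. Hence $P(s-k)=o(P(s))$ whenever $k/\sqrt s\to\infty$. By the Erdős–Lehner theorem [16], all but a vanishing proportion of the partitions of $s$ have $(1+o(1))\ell$ parts, where
$$\ell=\frac{\sqrt s\,\log s}{\pi\sqrt{2/3}}.$$
Almost all partitions counted by $P(s)$ have size $(1-o(1))s$, so the same holds for them.

Set $L=\lfloor(1+\eta/4)\ell\rfloor$, $L'=\lceil(1-\eta/4)\ell\rceil$ and $m=\lceil(1-\eta/2)\ell\rceil$. Let $\mathcal M$ be the set of monomials of weight at most $s$ and degree between $L'$ and $L$. Since $(L'-m)/\sqrt s\to\infty$, we can fix $s$ so that
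$$P(s-L'+m)\le\eta|\mathcal M|,\qquad(1-\eta)L\le m\le L. \tag{6}$$

*Linear conditions.* Choose $\omega$ with $N\le2\pi/\omega\le N+1$ such that $\cos\omega$ and $\sin\omega$ are rationals of $O(\log N)$ bits. We seek $Q$ supported on $\mathcal M$, whose coefficients are real trigonometric polynomials of degree $D=\lceil\eta LN\rceil$ in $\omega z$. There are more than $2\eta LN|\mathcal M|$ unknowns.

For each integer $t\in W$, substitute
$$X_0=(z-t)Z_0+\tilde y_t,\qquad X_j=(z-t)Z_j+jZ_{j-1}\quad(j\ge1), \tag{7}$$
and require the result to vanish to order $m$ at $z=t$, identically in $Z$. Give $Z_j$ the weight $j+1$. When a monomial of $\mathcal M$ is expanded, each factor either contributes $z-t$ or lowers the weight by one. A term with fewer than $m$ factors $z-t$ thus has weight at most $s-L'+m$. By (6), the requirement amounts to at most $\eta L|\mathcal M|$ linear conditions for each $t$.

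We also require every coefficient of $Q$ to vanish to order $\lfloor\eta LN\rfloor$ at $z=0$. There are fewer conditions than unknowns, so a nonzero solution exists. In the variable $\omega z$, with derivatives rescaled accordingly, the linear system is rational and can be solved exactly.

*Choice of $z_0$.* Scale $Q$ so that all its coefficients have modulus at most $1$ on $\mathbb R$, and one has modulus at least $1/2$ at a rational $z_0\in[0,2\pi/\omega]$. By Bernstein's inequality, a grid of constant step suffices to find the scale and $z_0$. Each coefficient is then bounded by $e^{D\omega|\operatorname{Im}z|}$, and $D\omega\le7\eta L$. Schwarz's lemma on $|z|\le1/\omega$ bounds it by $e^D6^{1-D}<1/2$ for $|z|\le1/(6\omega)$. By periodicity, $z_0\in[N/40,39N/40]$.

*Smallness.* If $\tilde h(t)=\tilde y_t$, write $\tilde h=\tilde y_t+(z-t)g$. The derivatives of $\tilde h$ and $g$ satisfy (7), so $Q[\tilde h]$ vanishes to order $m$ at $t$. By (5) and Cauchy's estimates,
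$$|Q[\tilde h](z)|\le O(1)\,e^{(\theta_1+7\eta)L|\operatorname{Im}z|}$$
at distance at least $1$ from the boundary of the box. Since $(\theta_1+7\eta)L<\pi m\alpha_1$, Lemma 4 gives item 2, after decreasing $a$. ∎

Integrating the equation $Q[g]=0$ from the initial values of $\tilde h$ may be very unstable. We show instead that a perturbed equation has *some* exact solution near $\tilde h$.

**Lemma 7 (Shadowing).** There is $a'\in(0,1/2]$ such that the following holds in the setting of Lemma 6, if $N/(n\log2n)$ exceeds a suitable constant. One can compute in polynomial time $O(N^2)$ pairs $(z_1,\Phi)$, where $z_1\in[z_0,z_0+N^{-2}]$ is rational and $\Phi:\mathbb R^{d+1}\to\mathbb R^n$ is a polynomial map of degree $O(n)$ with rational coefficients. For every admissible $\tilde h$, some pair and some $\xi\in\mathbb R^{d+1}$ satisfy
$$|\tilde h^{(k)}(z_1)-\Phi_k(\xi)|\le2^{-a'N},\qquad0\le k<n.$$

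*Proof.* Put $\tau=2^{-\lfloor aN\rfloor}$.

*The list.* Let $z_1$ range over the points $z_0+iN^{-4}$, $0\le i<N^2$. Let $R$ range over the derivatives $\partial_X^\beta Q$ with $|\beta|<L$. Form $\tilde R$ by replacing each coefficient of $R$ by its Taylor polynomial of degree less than $n$ at $z_1$, with coefficients rounded to rationals within $\tau$. Define
$$\mathcal D=\partial_z+\sum_{i<d}X_{i+1}\partial_{X_i}-\tau^{-1}\tilde R\,\partial_{X_d},\qquad\Phi_k(\xi)=(\mathcal D^kX_0)(z_1,\xi).$$
The number of variables is constant, so $\Phi$ is computable in polynomial time. Its degree is $O(n)$. If a function $g$ satisfies
$$\tau g^{(d+1)}+\tilde R[g]=O\big((z-z_1)^n\big), \tag{8}$$
then repeated differentiation gives $g^{(k)}(z_1)=\Phi_k\big(g(z_1),\dots,g^{(d)}(z_1)\big)$ for $k<n$. It remains to find such a $g$ close to $\tilde h$, for one choice of $z_1$ and $R$.

*Choice of $z_1$.* The functions $S_\beta=(\partial_X^\beta Q)[\tilde h]$ are $O(1)$ on $|z-z_0|\le1$. On $|z-z_0|\le1/2$, each is within $\tau$ of a polynomial of degree $O(N)$. Those of these polynomials that are not identically zero have $O(N)$ roots in all. Some grid point $z_1$ is therefore at distance at least $N^{-4}/2$ from every root. Factoring the polynomials, we obtain for all $\beta$
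$$|S_\beta(z)-S_\beta(z_1)|=O\big(|S_\beta(z_1)|/N+\tau\big)\quad\text{for }|z-z_1|\le2N^{-6}. \tag{9}$$

*Choice of $R$.* Some coefficient of $Q$ has modulus at least $1/4$ at $z_1$. By Taylor's formula in $X$, some $|S_\beta(z_1)|$ is bounded below by a constant. On the other hand, $|S_0(z_1)|\le\tau$. Let $k\in\{1,\dots,L\}$ be the least integer such that $|S_\beta(z_1)|>\nu:=\tau^{4^{-k}}$ for some $\beta$ with $|\beta|=k$. Removing one derivative from this $\beta$ gives an $R$ with
$$|R[\tilde h](z_1)|\le\nu^4,\qquad\max_i|s_i|>\nu,\qquad\text{where }s_i=(\partial_{X_i}R)[\tilde h](z_1).$$
Note that $\tau\le\nu^4$ and that $\nu$ is exponentially small in $N$.

*Choice of a scale.* Choose $\rho=N^{-x}$ with $6\le x\le O(1)$ so that any two nonzero numbers among the $|s_i|\rho^{-i}$ differ by a factor of at least $N^{d+2}$. This is possible because each pair of indices excludes an interval of values of $x$ of length at most $2(d+2)$. Let $j$ index the largest of these numbers. Then
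$$|s_j|\ge\nu N^{-O(1)},\qquad|s_i|\rho^{j-i}\le|s_j|N^{-d-2}\quad(i\ne j). \tag{10}$$

*A contraction.* Let $\mathcal A$ be the algebra of real power series in $\zeta=(z-z_1)/\rho$ modulo $\zeta^n$, with the $\ell_1$ norm $\|\cdot\|_1$ on coefficients. A function holomorphic on $|\zeta|\le2$ has norm at most twice its maximum there.

View $w\in\mathcal A$ as a polynomial of degree less than $n$. Let $p_w$ be its $j$-fold primitive in $z$ that vanishes to order $j$ at $z_1$. Then $p_w^{(j)}=w$ and, since $n\le N$,
$$\|p_w^{(i)}\|_1\le N^{d+1}\rho^{j-i}\|w\|_1,\qquad0\le i\le d+1. \tag{11}$$
Define $F:\mathcal A\to\mathcal A$ by
$$F(w)=\tau(\tilde h+p_w)^{(d+1)}+\tilde R[\tilde h+p_w].$$
By (9), $\|F(0)\|_1=O(\nu^4)$. On the ball $\|w\|_1\le\nu^2$, (9) and (11) give
$$\big\|(\partial_{X_i}\tilde R)[\tilde h+p_w]-s_i\big\|_1\le O(|s_i|/N)+N^{O(1)}\nu^2 .$$
By (10) and (11), the differential of $F$ on this ball differs from $s_j\,\mathrm{Id}$, in operator norm, by at most
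$$O(|s_j|/N)+\sum_{i\ne j}O(|s_i|)N^{d+1}\rho^{j-i}+N^{O(1)}\nu^2=O(|s_j|/N).$$
Hence $w\mapsto w-F(w)/s_j$ is a $\tfrac12$-contraction on the ball. It moves the origin by at most $N^{O(1)}\nu^3\le\nu^2/2$, so it has a fixed point $w$ in the ball.

The function $g=\tilde h+p_w$ satisfies (8). For $i<n$,
$$|p_w^{(i)}(z_1)|\le i!\,\rho^{-i}\|p_w\|_1\le N^{O(n)}\nu^2\le\nu\le\tau^{4^{-L}},$$
because $n\log N$ is smaller than any prescribed constant multiple of $N$. ∎

We now use the data a second time to search these families.

**Lemma 8 (One step).** There is a constant $K$ such that the following holds for every frame with $K$ cells, if $b/(n\log2n)$ exceeds a suitable constant. Given an envelope $u$ and rational data $y'$, one can compute in polynomial time $T^{O(1)}$ elements $g\in V$ and an envelope $u'$ with
$$\sum_iu_i'\le\sum_iu_i-b/2 .$$
If $h\in V$ obeys $u$ and $|y'_t-h(t)|\le2^{\min u-5T}$ on an $\alpha_0$-dense set $G$, then $h-g$ obeys $u'$ for one of these $g$.

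*Proof.* The constants of Lemmas 5–7, and the constant in (4) for $|\log_2q|\le\Lambda+1$, are already fixed. Choose $\epsilon$ small with respect to them, and take $K$, $W$, $\gamma$ from Lemma 3. Put $v_t=y_t'-h(t)$ on $G$ and $v_t=0$ elsewhere. The resulting $\tilde h$ is admissible for $\tilde y=y'/\gamma$. Apply Lemmas 6 and 7, and let $I_l$ be the cell containing $z_0$.

The derivatives of order less than $n$ of $\tilde h$ at $z_1$ are $O(n!)$. They differ from those of $h/\gamma$ by at most $n!\,2^{-T}$. For each integer $t\in I_l$, define the polynomial
$$\Psi_t=\gamma(t)\sum_{k<n}\psi_k(t-z_1)\,\Phi_k,$$
with the $\psi_k$ of (4) rounded to within $2^{-T}$. For the pair and the point $\xi$ given by Lemma 7,
$$|h(t)-\Psi_t(\xi)|\le2^{u_l+\epsilon N+O(b)-a'N}\le\Delta:=2^{u_l-\lfloor a'N/2\rfloor},$$
since $b\le\epsilon N$ and $\epsilon$ is small.

In a fixed number of real variables, the sign patterns realized by a family of rational polynomials can be listed in polynomial time. Their number is polynomial in the size of the family and in the degree [17, Ch. 13]. For each pair $(z_1,\Phi)$ we can thus list the $T^{O(1)}$ sets
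$$G'=\{t\in I_l\cap\mathbb Z:\ |y_t'-\Psi_t(\xi)|\le2\Delta\},\qquad\xi\in\mathbb R^{d+1}.$$
For each of them we look, by linear programming, for some $g\in V$ that obeys $u$ and satisfies $|y'-g|\le3\Delta$ on $G'$.

For the right pair and the right $\xi$, the set $G'$ contains $G\cap I_l$, and $h$ itself is feasible. The $g$ that is found satisfies $|h-g|\le6\Delta$ on $G'$. By Lemma 5,
$$|h-g|\le6\cdot2^{\kappa_1b}\Delta\le2^{u_l-b}\quad\text{on }I_l\cap\mathbb Z .$$
Also $|h-g|\le2^{u_i+1}$ at the integers of every cell $I_i$. By (3), $h-g$ obeys the envelope
$$u_i'=\min\big(u_i+1,\ u_l-b+\Lambda b|i-l|\big),$$
whose sum is at most $\sum_iu_i+K-b$. ∎

### C. Characterization of the resilience property

From now on, $T/(n\log2n)$ exceeds a sufficiently large constant.

**Lemma 9 (Refinement).** Fix an integer $p\ge1$. Given a rational $g\in V$ and a power of two $M$, one can compute in polynomial time $T^{O(p)}$ elements of $V$ such that every $h\in\mathcal F(2^{-(p+\Lambda+5)T}M)$ with $\|h-g\|\le M$ is within $2^{-pT}M$ of one of them.

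*Proof.* By Lemma 2, the agreement set of $h$ is $\alpha_0$-dense in one of $O(1)$ frames. For each frame, start from $g$ and the constant envelope $\log_2M$. Apply Lemma 8 to $y'=y-g$, add each output to $g$, and repeat on every branch. Stop a branch as soon as $\min u\le\log_2M-(p+\Lambda)T$.

Until then, the noise condition of Lemma 8 holds. The mean of $u$ falls by at least $b/(2K)\ge T/O(1)$ per round, so there are $O(p)$ rounds. On some branch, the error obeys the envelope throughout. When that branch stops, (3) bounds its error by $2^{\min u+\Lambda T}\le2^{-pT}M$. ∎

Repeating Lemma 9 would multiply the number of candidates at each repetition. The next lemma allows us to discard all but polynomially many.

**Lemma 10 (Number of candidates).** There is an integer $\kappa_2$ such that, for $\delta$ a power of two, every subset $\mathcal S\subset\mathcal F(\delta)$ with pairwise distances greater than $2^{\kappa_2T}\delta$ has at most $T^{O(1)}$ elements.

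*Proof.* We may assume that $\mathcal S$ is finite. Put $p=\kappa_1+2$, $\kappa_2=p+\Lambda+5$ and $M_k=2^{\kappa_2T+k(\kappa_1+1)T}\delta$. Call $k\ge1$ *active* for $h\in\mathcal S$ if some $h'\in\mathcal S$ satisfies
$$M_{k-1}/2<\|h-h'\|\le M_k .$$

Let $G_k=\{t\in\mathcal T:|y_t-h(t)|\le2M_k\}$. If $k$ is active, the agreement set of $h'$ lies in $G_k$. On its intersection with $G_{k-2}$ we have $|h-h'|\le3M_{k-2}$. Since $3\cdot2^{\kappa_1T}M_{k-2}\le M_{k-1}/2$, Lemma 5 shows that this intersection has fewer than $\alpha_0T$ points. Hence $|G_k\setminus G_{k-2}|\ge(\alpha-\alpha_0)T$. The sets $G_k$ are nested, so $h$ has at most $2/(\alpha-\alpha_0)$ active levels.

A subset of $\mathcal S$ with at least two elements has its diameter in $(M_{k-1},M_k]$ for some $k\ge1$. This $k$ is active for all its elements. Lemma 9, with $M=2M_k$ and a rational center, splits the subset into $T^{O(1)}$ parts of diameter at most $M_{k-1}$. Split $\mathcal S$ repeatedly in this way until only singletons remain. Each element takes part in at most $2/(\alpha-\alpha_0)$ splittings, so $|\mathcal S|\le T^{O(1)}$. ∎

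**Theorem 1 (Estimation from valid samples above the Nyquist rate).** Fix $0\le\theta<\pi$, $B\ge0$ and $\theta/\pi<\alpha\le1$. There are a constant $\kappa$ and a deterministic polynomial-time algorithm with the following property.

Its input is a rational single-output system with spectrum in $\Omega(\theta,B)$, rational data $y_0,\dots,y_{T-1}$ with $T\ge\kappa n\log2n$, and a rational $\delta\ge0$. It returns at most $T^\kappa$ states. Every $x\in\mathbb R^n$ such that $|y_t-c^\top A^tx|\le\delta$ for at least $\alpha T$ instants satisfies
$$\|\mathcal O(x-z)\|\le2^{\kappa T}\delta$$
for one of the returned states $z$.

*Proof.* First let $\delta>0$. We maintain a power of two $M$ and a list such that every $h\in\mathcal F(\delta)$ is within $M$ of the list. By Lemma 5, we may start from $\{0\}$ and the least power of two $M\ge2^{\kappa_1T}(\|y\|+\delta)$.

Put $p=\kappa_2+1$. As long as $\delta\le2^{-(p+\Lambda+5)T}M$, perform the following round.

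1. Apply Lemma 9 to each element of the list. Round the first $n$ values of each output to a dyadic grid, chosen from (3) so that the output moves by at most $2^{-pT}M$.
2. Keep the outputs that belong to $\mathcal F(\delta')$, where $\delta'=2^{2-pT}M$.
3. Take as the new list a maximal subset of these with pairwise distances greater than $2^{\kappa_2T}\delta'=2^{2-T}M$. Then halve $M$.

Each $h\in\mathcal F(\delta)$ is within $2^{1-pT}M$ of a rounded output, and that output passes step 2. So $h$ is within $2^{1-pT}M+2^{2-T}M\le M/2$ of the new list. By Lemma 10, this list has $T^{O(1)}$ elements, with the same bound in every round.

The listed elements lie on a dyadic grid and are bounded by Lemma 5, so their bit lengths stay polynomial. The number of rounds is polynomial too. At the end $M\le2^{O(T)}\delta$, and we return states that generate the listed outputs.

Now let $\delta=0$. By Lemma 5, each $h\in\mathcal F(0)$ is the unique solution of the rational linear system given by its agreement set. By Cramer's rule, its values have denominators at most $2^s$, for a known $s$ polynomial in the input length. Run the algorithm with a positive $\delta$ small enough to give a final error below $2^{-2s-2}$. Continued fractions then recover $h$ exactly. ∎

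We now return to several sensors.

**Theorem 2 (Maximal resilience).** Fix $0\le\theta<\pi/2$, $B\ge0$ and the number of sensors $n_y$. There are a constant $\kappa=\kappa(\theta,B)$ and a deterministic polynomial-time estimator with the following property.

Let $(A,C)$ be rational, with the spectrum of $A$ in $\Omega(\theta,B)$. Let $T\ge\kappa n\log2n$, and let $r$ be any correctable integer. Given $A$, $C$, $r$ and rational data $Y$, the estimator returns $\hat x_0$ such that
$$\|\mathcal O(\hat x_0-x)\|\le2^{\kappa T}\,\Gamma_r^2\,\|Y-\mathcal Ox\|_{(r)}\qquad\text{for all }x\in\mathbb R^n. \tag{12}$$

*Proof.* Let $\delta^\star=\min_z\|Y-\mathcal Oz\|_{(r)}$. This is the least value of finitely many rational linear programs. It is therefore attained at some $z^\star$, and it is either zero or in $[2^{-s},2^s]$ for a known $s$ polynomial in the input length.

Let $\delta$ range over zero and the powers of two in that interval. For each $\delta$, apply Theorem 1 with $\alpha=1/2$ to every sensor. Then, for each nonempty set $\mathcal J$ of sensors and each choice of one listed state $z_i$ per sensor $i\in\mathcal J$, compute a minimizer of
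$$z\mapsto\max_{i\in\mathcal J,\ t\in\mathcal T}|c_i^\top A^t(z-z_i)|,$$
where $c_i^\top$ is the $i$-th row of $C$. This takes $T^{O(n_y)}$ linear programs per value of $\delta$. Among all the minimizers, return the one with the least value of $\|Y-\mathcal Oz\|_{(r)}$.

Consider a value with $\delta^\star\le\delta\le2\delta^\star$. Let $\mathcal J$ be the set of sensors for which at least $T/2$ entries of $Y-\mathcal Oz^\star$ have modulus at most $\delta$. Every other sensor carries more than $T/2$ of the at most $r$ larger entries. Thus $(n_y-|\mathcal J|)T\le2r$. Since $r$ is correctable, $2r<n_yT$, so $\mathcal J$ is not empty.

For the right choice of the $z_i$, the minimizer $z$ satisfies
$$|c_i^\top A^t(z-z^\star)|\le4\cdot2^{\kappa T}\delta^\star,\qquad i\in\mathcal J,\ t\in\mathcal T.$$
The other sensors account for at most $2r$ entries. Hence $\|\mathcal O(z-z^\star)\|\le4\Gamma_r2^{\kappa T}\delta^\star$, and
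$$\|Y-\mathcal O\hat x_0\|_{(r)}\le\|Y-\mathcal Oz\|_{(r)}\le(1+4\Gamma_r2^{\kappa T})\,\delta^\star .$$
For any $x$, we have $\delta^\star\le\|Y-\mathcal Ox\|_{(r)}$ and
$$\|\mathcal O(\hat x_0-x)\|\le\Gamma_r\big(\|Y-\mathcal O\hat x_0\|_{(r)}+\|Y-\mathcal Ox\|_{(r)}\big).$$
This gives (12) after increasing $\kappa$. ∎

The only condition on $r$ in Theorem 2 is the one shown in Section II to be necessary for every estimator. No margin is lost in the number of outliers, and $\Gamma_r$ does not have to be computed. Since $\mathcal O$ is injective, combining (2) and (12) yields the following consequence.

**Corollary 1.** Under the assumptions of Theorem 2, suppose that $w_t=0$ for all $t$ and that $(f_t)_{t\in\mathcal T}$ has at most $r$ nonzero entries. Then $A^t\hat x_0=x_t$ for all $t\in\mathcal T$.

## IV. Examples and Limits

**The threshold of Theorem 1 is sharp.** Let $0<\alpha<\theta/\pi$, and choose integers $k,p$ with $\alpha<2k/p<\theta/\pi$. The sequence
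$$h(t)=\prod_{j=1}^{2k}\sin\frac{\pi(t-j)}p$$
is an output of a system with eigenvalues $e^{2\pi\mathrm il/p}$, $|l|\le k$, which lie in $\Omega(\theta,0)$. It vanishes on exactly $2k$ residue classes modulo $p$. For $y=0$ and large $T$, all multiples of $h$ agree with more than $\alpha T$ samples. No finite list approximates them.

Rational rotations approximate this system arbitrarily well within $\Omega(\theta,0)$. For these rational systems and a fixed $\delta>0$, the set $\mathcal F(\delta)$ contains arbitrarily long segments. So below the threshold, the list size and the gain cannot both be bounded in terms of $T$.

**Comparison with the convex estimator.** Consider the estimator of [1], with arbitrary positive weights $\lambda$ and $\mu_t$. It minimizes
$$\lambda\sum_t\|z_{t+1}-Az_t\|_2^2+\sum_t\mu_t|y_t-c^\top z_t|. \tag{13}$$

**Proposition 1.** Let $(A,c^\top)$ be observable with positive real eigenvalues, and let $T>n\ge2$. The largest correctable integer is $\lfloor(T-n)/2\rfloor$. For any weights, $\lfloor T/(n-1)\rfloor+2$ outliers can make the error of (13) arbitrarily large.

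*Proof.* A nonzero real exponential polynomial of order $k$ with real exponents has at most $k-1$ real zeros, counted with multiplicity [18]. Any $n-1$ zeros can be prescribed in $V$. The first claim follows.

Let $e^{\mu z}\notin V$ with $\mu$ real, and minimize $\sum_t\mu_t|g(t)|$ over $g\in e^{\mu z}+V$. A basic optimal solution $g$ vanishes at $n$ points of $\mathcal T$. These are all its real zeros, and they are simple. Two consecutive ones bound a closed interval $E$ of length at most $T/(n-1)$.

Let $h\in V\setminus\{0\}$ vanish at the other $n-2$ zeros and at $-1$. After a change of sign, $hg\ge0$ on $\mathcal T\setminus E$. Optimality of $g$ in the direction $-h$ gives
$$\sum_{t\in\mathcal T\cap E}\mu_t|h(t)|\ge\sum_{t\in\mathcal T\setminus E}\mu_t|h(t)|.$$
Adding at most one instant to $E$ makes the inequality strict.

Take the zero trajectory, with $y=sh$ on $E$ and $y=0$ elsewhere. As $s\to\infty$, bounded trajectories cost $s$ times the left-hand side, up to a bounded term. The trajectory with output $sh$ costs $s$ times the right-hand side. The minimizers are therefore unbounded. ∎

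**Noise gain.** For a chain of $n$ integrators, the output $h(t)=t^{n-1}$ shows that
$$\Gamma_r\ge\Big(\frac{T-1}{T-1-2r}\Big)^{n-1}.$$
When $r/T$ is fixed and positive, every estimator thus has a gain exponential in $n$ on some systems of the class. At the shortest allowed horizon, the factor $2^{\kappa T}$ in (12) is $(2n)^{O(n)}$. We do not claim that this factor, or the square of $\Gamma_r$, is necessary.

## V. Conclusion

We have studied outliers at arbitrary positions for known systems with spectrum in a fixed annular sector, over horizons of order at least $n\log n$. With one sensor, a list of candidate states can be computed in polynomial time as soon as the valid samples exceed the Nyquist rate by a fixed margin. With a fixed number of sensors and $\theta<\pi/2$, polynomial time suffices to correct every correctable number of outliers.

These are complexity results. The constants and the degree of the running time are very large, and the algorithm is not practical as it stands. It remains open whether the noise gain can be made comparable to $\Gamma_r$, and whether the restrictions on the spectrum can be removed.

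## Appendix

### A. Proof of Lemma 1

Let a matrix $H$ of order $n$ have characteristic polynomial $\chi$ and spectrum in a fixed compact set, surrounded by a fixed contour $\mathcal C$. For $\varphi$ holomorphic on and inside $\mathcal C$, Hermite's formula gives $\varphi(H)=p(H)$, where
$$p(\lambda)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\chi(w)-\chi(\lambda)}{(w-\lambda)\chi(w)}\,\varphi(w)\,dw .$$
The polynomial $p$ has degree less than $n$. Since $|\chi|\ge2^{-O(n)}$ on $\mathcal C$, the moduli of its coefficients sum to at most $2^{O(n)}\max_{\mathcal C}|\varphi|$.

For (3), take $H=A$, $\varphi(w)=w^z$ and $\mathcal C=\partial\Omega(\theta_1,B+1)$. For (4), take $H=\log A-(\log q)I$, $\varphi(w)=e^{wz}$ and a circle of constant radius. The $\psi_k(z)$ are the coefficients of $p$.

By the same formula, these coefficients are Lipschitz in the eigenvalues of $H$, with constant $2^{O(n+|z|)}$. To compute them, it suffices to approximate these eigenvalues and to reduce a truncated exponential series modulo the corresponding polynomial. ∎

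### B. Proof of Lemmas 2 and 3

Both rest on the following observation. Let $k\ge2$, $\eta>0$ and $j=\lceil2k/\eta\rceil+1$. Take a sequence with values in $[-1,1]$ and length divisible by $k^j$. Divide it into $k$ equal blocks, divide each block likewise, and continue to depth $j$. Then some block of depth less than $j$ has mean at least the overall mean, and its $k$ sub-blocks have means within $\eta$ of its own.

To see this, start from the whole sequence. Move to a sub-block whenever its mean exceeds the current one by more than $\eta/k$. There are fewer than $2k/\eta$ moves. At the end, no sub-block is above the current mean by more than $\eta/k$, so none is below it by more than $\eta$.

*Lemma 2.* Take $k=K$ and $\eta=(\alpha'-\alpha'')/2$. Discard fewer than $K^j$ final instants to make the length divisible by $K^j$. For large $T$, the density of $G$ remains at least $\alpha'-\eta$. The blocks of depth less than $j$, with their sub-blocks as cells, form the required family. Apply the observation to the indicator of $G$. ∎

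*Lemma 3.* We may assume $\epsilon<1$. Take $\eta=\epsilon/(10\Lambda)$, $k=\lceil1/\eta\rceil$ and $K=k^j$. Apply the observation to the numbers $(u_{i+1}-u_i)/(\Lambda b)$, with $u_{K+1}=u_K$. This gives a run $W$ of at least $k$ cells, so $b\le\eta N$.

Let $\phi$ be the affine function that equals the first $u_i$ of $W$ at its left end, and whose slope is $\Lambda$ times the mean of the block. At the left end of each sub-block, $\phi$ differs from $u$ by at most $\Lambda\eta N$. Within a sub-block, each of them varies by at most $\Lambda N/k$. Hence
$$|u_i-\phi(x)|\le3\Lambda\eta N\quad\text{for }x\in I_i\subset W.$$

Choose rational $\gamma_0$ and $q$ so that $\gamma$ is within a factor $2$ of $2^{\phi+4\Lambda\eta N+2}$ on $W$. Then
$$2^{u_i+\Lambda b+1}\le\gamma(x)\le2^{u_i+\epsilon N}\quad\text{on }I_i,$$
which proves item 1. By (3), it also gives $|h/\gamma|\le\frac12e^{\theta_1|\operatorname{Im}z|}$ on the box.

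Let $e$ be the Lagrange interpolant of $v_t/\gamma(t)$ at the $N$ integers of $W$. On the box, the moduli of the Lagrange basis polynomials sum to at most
$$\frac{(2N)^{N-1}2^{N-1}}{(N-1)!}\le2^{4T}.$$
Thus $|e(z)|\le2^{-T}$ there, and item 2 follows. ∎

## References

[1] A. Kircher, L. Bako, E. Blanco, M. Benallouch. Resilient state estimation for discrete-time linear systems. arXiv, 2019.

[2] A. Kircher, L. Bako, E. Blanco, M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714.

[3] H. Fawzi, P. Tabuada, S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control*, 59, 2014.

[4] Y. Mao, A. Mitra, S. Sundaram, P. Tabuada. On the computational complexity of the secure state-reconstruction problem. arXiv:2101.01827.

[5] Y. H. Chang, Q. Hu, C. J. Tomlin. Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks. arXiv:1512.03853.

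[6] S. Chen, F. Koehler, A. Moitra, M. Yau. Kalman filtering with adversarial corruptions. arXiv:2111.06395.

[7] X. Chen, A. De. Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274.

[8] E. L. Kaltofen, C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594.

[9] J. K. Wolf. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.*, 31, 1983.

[10] Y. Quek. Quantum advantage from random geometrically-two-local Hamiltonian dynamics. arXiv:2510.06321.

[11] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45, 1999.

[12] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity in the low-rate regime. Preprint, 2026. (Cited from memory, for attribution only.)

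[13] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. Preprint, 2026. (Cited from memory, for attribution only.)

[14] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 11, 2015.

[15] G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 17, 1918.

[16] P. Erdős, J. Lehner. The distribution of the number of summands in the partitions of a positive integer. *Duke Math. J.*, 8, 1941.

[17] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*, Part V, Problem 75. Springer, 1976.
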